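# Time Consistency by a Change of Risk Level and the Rényi Risk Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Average Value-at-Risk can be reassembled from its conditional versions if the risk level is allowed to become random. We ask for which coherent risk functionals new information needs to change nothing but the degree of risk aversion. We call a functional *decomposable by level* if, for every event, it can be reassembled from coherent functionals on the event and on its complement, each taken from a totally ordered family. The families are otherwise arbitrary.

On a standard atomless probability space we show that a version independent functional has this property if and only if it is the worst expectation over a Rényi divergence ball of some order in $[-\infty,\infty]$. For functionals with the Lebesgue property, version independence need not be assumed. The solutions are then exactly the Average Value-at-Risk, the higher order risk measures and the Entropic Value-at-Risk, taken under some probability measure.

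We also correct the general decomposition formula of Pflug and Pichler. For version independent functionals and any single nontrivial event, it holds precisely for mixtures of the expectation and one Average Value-at-Risk.

**Keywords:** Risk Measures, Time Consistency, Rényi Divergence, Law Invariance
**Classification:** 90C15, 91B06, 62P05

## 1 Introduction

Pflug and Pichler [14, Lemma 22] proved that

$$\mathsf{AV@R}_\alpha(Y)=\sup_Z\ \mathbb E\big[Z\cdot \mathsf{AV@R}_{1-(1-\alpha)Z}(Y|\mathcal F_t)\big],\tag{1}$$

where $Z$ runs through the $\mathcal F_t$-measurable densities with $(1-\alpha)Z\le1$. The appropriate level at a later node depends on the loss $Y$. However, the functionals that may be needed there are known in advance, and any two of them are comparable. The decision maker only becomes more or less cautious.

For a mixture of two Average Values-at-Risk, the example in the appendix of [14] changes both levels and also their weights. Is this complication necessary? Decompositions are not unique, so one construction cannot settle the matter. We therefore allow *any* totally ordered family of conditional functionals, with no parametrization or continuity in the level, and a different family for each event.

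Our main result, Theorem 12, shows that a version independent functional can be decomposed in this way only if its dual set is a Rényi ball, and that all these balls qualify. The Average Value-at-Risk is the case of order $+\infty$. Under the Lebesgue property, the ordering of the conditional functionals even produces a probability measure under which the functional is version independent.

### Relation to Other Work and Outline

If the conditional functionals may not change at all, the only version independent coherent solutions are the expectation and the essential supremum. See Kupper and Schachermayer [11], Shapiro [16] and, for a general two-period form, Beiglböck et al. [2]. If they may depend freely on the problem, consistency can be restored very generally, as in Hanany and Klibanoff [5] and Shapiro and Li [17]. Our question lies between these two regimes.

The functionals in the answer are known [1, 10, 15], and their decomposition follows from a chain rule for the divergence. For relative entropy this is the continuation entropy of Hansen et al. [6]. Hau et al. [7, Theorem 4.2] state the resulting decomposition of the Entropic Value-at-Risk on finite spaces. Our contribution is the converse.

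Power divergences also appear in characterizations of decomposable inequality indices, from Shorrocks [18] to Hu and Wang [8]. Those results start from a distribution based index satisfying an additive identity. Here neither an index nor additivity is given. Liebrich and Wang [13] recover the reference measure of a version independent functional, whereas Theorem 7 gives a criterion for one to exist.

**Outline of the paper.** Section 2 fixes the notation, and Section 3 introduces decomposition by level. Section 4 constructs the reference measure. Section 5 determines the shape of optimal dual variables, and Section 6 proves the characterization. Section 7 examines the general formula of [14]. The Appendix contains two examples.

## 2 Risk Functionals and Their Duals

Throughout, $(\Omega,\mathcal F,P)$ is a standard atomless probability space. A *risk functional* is a monotone, convex, translation equivariant and positively homogeneous map $\mathcal R\colon L^\infty\to\mathbb R$.

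Its *dual set* $\mathcal Q$ consists of the finitely additive probabilities $Q$ that vanish on null sets and satisfy $\langle Y,Q\rangle:=\int Y\,dQ\le\mathcal R(Y)$ for all $Y$. This set is convex and weak* compact, and $\mathcal R(Y)=\max_{Q\in\mathcal Q}\langle Y,Q\rangle$. A maximizer is *optimal for $Y$*. A *density* is a random variable $Z\ge0$ with $\mathbb EZ=1$, and it is *feasible* if $Z\cdot P\in\mathcal Q$. We write $Q_A:=Q(\cdot\,|A)$.

**Definition 1.** $\mathcal R$ is *version independent under $\pi$* if $\mathcal R(Y)$ depends only on the law of $Y$ under $\pi$. If no measure is named, $\pi=P$. The functional has the *Lebesgue property* if $\mathcal R(\mathbb 1_{B_n})\to0$ whenever $P(B_n)\to0$.

The Lebesgue property holds whenever $\mathcal R$ is continuous in an $L^p$ norm with $p<\infty$. It makes every $Q\in\mathcal Q$ countably additive. We use the following known results.

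**Theorem 2.**

(i) (Cherny and Grigoriev [3]) *$\mathcal R$ is version independent if and only if $\mathcal R(\mathbb E(Y|\mathcal G))\le\mathcal R(Y)$ for all $Y$ and all sub-sigma-algebras $\mathcal G$.*

(ii) (Kusuoka [12], Jouini et al. [9], cf. [14, Corollary 5]) *In this case $\mathcal R(Y)=\sup_{\sigma\in\mathcal S}\int_0^1F_Y^{-1}(u)\sigma(u)\,du$ for a set $\mathcal S$ of nondecreasing probability densities on $(0,1)$.*

For version independent $\mathcal R$ it follows that $P\in\mathcal Q$, and that $\mathcal Q$ is stable under averaging over an event. The density $\sigma(U)$ is feasible for $\sigma\in\mathcal S$ and uniform $U$. So is every density dominated in convex order by a feasible one. Measure preserving automorphisms act on $\mathcal Q$ as affine bijections. Recall that any two finite partitions with equal probabilities are matched by such an automorphism.

### Rényi Risk Functionals

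For $q\in\mathbb R$ let $\varphi_q$ be the power function of Cressie and Read [4], defined by

$$\varphi_q''(z)=z^{q-2},\qquad \varphi_q(1)=\varphi_q'(1)=0 .$$

It is extended by its limit at $0$ and by $+\infty$ for $z<0$. For a density $Z$ put

$$D_q(Z):=\mathbb E\varphi_q(Z),\qquad D_\infty(Z):=\log\operatorname{ess\,sup}Z,\qquad D_{-\infty}(Z):=-\log\operatorname{ess\,inf}Z .$$

**Definition 3.** The *Rényi risk functional* of order $q\in[-\infty,\infty]$ and level $r\in[0,\infty]$ is

$$\mathcal R_{q,r}(Y):=\sup\{\mathbb E(YZ)\colon Z\text{ a density},\ D_q(Z)\le r\}.$$

We write $\mathcal R^\pi_{q,r}$ if $P$ is replaced by a probability measure $\pi\ll P$.

Level $0$ gives the expectation and level $\infty$ the essential supremum. The orders include the following cases.

| Order | Functional |
|---|---|
| $q=\infty$ | $\mathsf{AV@R}_\alpha$ with $1-\alpha=e^{-r}$ |
| $1<q<\infty$ | $\inf_x\{x+c\,\lVert(Y-x)_+\rVert_{q/(q-1)}\}$ with $c^q=1+q(q-1)r$ |
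| $q=1$ | Entropic Value-at-Risk |
| $q=-\infty$ | $e^{-r}\,\mathbb EY+(1-e^{-r})\operatorname{ess\,sup}Y$ |

## 3 Decomposition by Level

**Definition 4.** A *scale* on an event $A$ is a nonempty family of risk functionals on $L^\infty(A)$ that is totally ordered by the pointwise order.

$\mathcal R$ is *decomposable by level* if for every $A$ with $0<P(A)<1$ there are scales $\mathscr S$ on $A$ and $\mathscr S'$ on $A^c$, and a set $\mathscr D\subset[0,1]\times\mathscr S\times\mathscr S'$, such that

$$\mathcal R(Y)=\sup_{(\zeta,\rho,\rho')\in\mathscr D}\ \zeta\,\rho(Y|_A)+(1-\zeta)\,\rho'(Y|_{A^c})\qquad(Y\in L^\infty).\tag{2}$$

Equation (1) for $\mathcal F_t=\sigma(A)$ has this form. Scales with a single element give the usual recursive time consistency.

### 3.1 Rényi Functionals at Random Level

Define $D_q(Z'|\mathcal F_t)$ with the conditional expectation, essential supremum or essential infimum, respectively. For an $\mathcal F_t$-measurable $\Theta$ with values in $[0,\infty]$ let

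$$\mathcal R_{q,\Theta}(Y|\mathcal F_t):=\operatorname{ess\,sup}\big\{\mathbb E(YZ'|\mathcal F_t)\colon Z'\ge0,\ \mathbb E(Z'|\mathcal F_t)=1,\ D_q(Z'|\mathcal F_t)\le\Theta\big\}.$$

**Proposition 5.** *For every sub-sigma-algebra $\mathcal F_t$,*

$$\mathcal R_{q,r}(Y)=\sup\ \mathbb E\big[Z\cdot\mathcal R_{q,\Theta}(Y|\mathcal F_t)\big].$$

*The supremum is over $\mathcal F_t$-measurable densities $Z$ and levels $\Theta$ such that*

$$\mathbb E\big[\varphi_q(Z)+Z^q\Theta\,\mathbb 1_{Z>0}\big]\le r\quad(q\in\mathbb R),\qquad Ze^{\Theta}\le e^r\quad(q=\infty),\qquad Ze^{-\Theta}\ge e^{-r}\quad(q=-\infty),$$

*with $0\cdot\infty=0$. In particular, every $\mathcal R_{q,r}^\pi$ is decomposable by level.*

*Proof.* Every density factors as $ZZ'$, where $Z$ is $\mathcal F_t$-measurable, $Z'\ge0$ and $\mathbb E(Z'|\mathcal F_t)=1$. For real $q$ and $z>0$,

$$\varphi_q(zw)=\varphi_q(z)+z^q\varphi_q(w)+(w-1)\,z\varphi_q'(z).$$

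Hence $D_q(ZZ')\le r$ if and only if the pair $(Z,D_q(Z'|\mathcal F_t))$ is admissible. The same is clear for $q=\pm\infty$. This proves "$\le$".

Admissibility is preserved when $\Theta$ is lowered. The variables $Z'$ in the essential supremum can be pasted along events of $\mathcal F_t$, so the essential supremum is an increasing limit along a sequence of them. Monotone convergence proves "$\ge$".

For the last claim take $\mathcal F_t=\sigma(A)$ and work under $\pi$. The case $\pi(A)\in\{0,1\}$ is trivial. □

### 3.2 Two Consequences of the Ordering

If $Q$ and $Q'$ both charge $A$, let

$$Q[A\leftarrow Q']:=Q(\,\cdot\setminus A)+Q(A)\,Q'_A .$$

This is $Q$ with its conditional distribution on $A$ replaced by that of $Q'$.

**Lemma 6.** *Let $\mathcal R$ be decomposable by level.*

(i) Averaging: *for every non-null event $A$ there is a finitely additive probability $\pi_A$ on $A$, vanishing on null sets, with*
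$$\mathcal R\big(\langle Y,\pi_A\rangle\mathbb 1_A+Y\mathbb 1_{A^c}\big)\le\mathcal R(Y)\qquad(Y\in L^\infty).$$

(ii) Exchange: *if two extreme points $Q,Q'$ of $\mathcal Q$ both charge $A$, then $Q[A\leftarrow Q']\in\mathcal Q$ or $Q'[A\leftarrow Q]\in\mathcal Q$.*

*Proof.* Both claims are trivial if $P(A)=1$. Otherwise the dual sets $\mathcal Q_\rho$, $\rho\in\mathscr S$, are compact and nested. They therefore have a common point $\pi_A$, and (i) follows from (2).

By (2), $\mathcal Q$ is the closed convex hull of the union of the sets $\zeta\mathcal Q_\rho+(1-\zeta)\mathcal Q_{\rho'}$. By Milman's converse to the Krein–Milman theorem, $Q$ is the limit of a net $\zeta_i\mu_i+(1-\zeta_i)\nu_i$ from this union, with $\mu_i\in\mathcal Q_{\rho_i}$. Then

$$\zeta_i\to Q(A),\qquad \mu_i\to Q_A,\qquad (1-\zeta_i)\nu_i\to Q(\,\cdot\setminus A).$$

Similarly, $Q'$ yields a net $\tilde\mu_j\to Q'_A$ with $\tilde\mu_j\in\mathcal Q_{\tilde\rho_j}$.

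One of the relations $\tilde\rho_j\le\rho_i$ and $\rho_i\le\tilde\rho_j$ holds for a cofinal set of pairs $(i,j)$. In the first case $\zeta_i\tilde\mu_j+(1-\zeta_i)\nu_i\in\mathcal Q$ along this set, and the limit is $Q[A\leftarrow Q']$. The second case is symmetric. □

These two properties are all that we use from now on.

## 4 The Reference Measure

The averaging measures $\pi_A$ need be neither unique nor compatible with each other. Nevertheless they can be replaced by the conditionals of one measure.

**Theorem 7** (Existence of a reference measure)**.** *A risk functional with the Lebesgue property has the averaging property if and only if it is version independent under some probability measure $\pi\ll P$.*

*Proof.* For "if", take $\pi_A=\pi(\cdot|A)$ when $\pi(A)>0$, and any $\pi_A$ otherwise. We prove "only if".

*Comparison of odds.* Let $Y$ and $Y'$ be constant on each of two events $B$ and $C$. Suppose $Y$ is strictly larger on $B$ and $Y'$ is strictly larger on $C$. Let $Q$ and $Q'$ be optimal for $Y$ and $Y'$, and put $A=B\cup C$. Averaging and optimality give $\langle Y\mathbb 1_A,Q\rangle\ge Q(A)\langle Y,\pi_A\rangle$, that is, $Q(B)\ge Q(A)\pi_A(B)$. Likewise $Q'(B)\le Q'(A)\pi_A(B)$. Hence

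$$Q(B)Q'(C)\ge Q(C)Q'(B),\tag{3}$$

which also holds trivially if $B$ or $C$ is null.

*Construction of $\pi$.* Let $k\in\mathbb N$, and let $\mathcal H\subset L^1$ be a finite set containing the constant $1$. By Lyapunov's convexity theorem there is a partition $\Omega_1,\dots,\Omega_k$ with $\mathbb E(f\mathbb 1_{\Omega_j})=\mathbb E(f)/k$ for all $f\in\mathcal H$ and all $j$. Choose $Q'=Q'_{\mathcal H,k}$ optimal for $Y'=\sum_j j\,\mathbb 1_{\Omega_j}$. Let $\pi\in\mathcal Q$ be a cluster point of this net as $\mathcal H$ and $k$ increase.

Let $Y,Q,B,C$ be as above, and suppose $\mathcal H$ contains $\mathbb 1_B\,dQ/dP$ and $\mathbb 1_C\,dQ/dP$. Apply (3) to $B\cap\Omega_j$ and $C\cap\Omega_{j+1}$, and sum over $j<k$. This gives

$$Q(B)Q'(C)\ge Q(C)\big(Q'(B)-Q'(\Omega_k)\big).$$

Since $Q'(\Omega_k)\le\mathcal R(\mathbb 1_{\Omega_k})\to0$, we obtain

$$Q(B)\pi(C)\ge Q(C)\pi(B).\tag{4}$$

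*Null sets.* Suppose $\pi(C)=0$. Choose $B\subset C^c$ with $\pi(B)>0$ and $P(B)$ arbitrarily small, and let $Q$ be optimal for $Y=2\cdot\mathbb 1_B+\mathbb 1_C$. By (4), $Q(C)=0$. Thus

$$\mathcal R(\mathbb 1_C)\le\mathcal R(Y)=2Q(B)\le2\mathcal R(\mathbb 1_B),$$

so $\mathcal R(\mathbb 1_C)=0$. Therefore $\mathcal R$ is a risk functional on $L^\infty(\pi)$.

*Version independence.* Let $Y$ be simple and $\mathcal G$ a finite sigma algebra. Put $\bar Y=\mathbb E_\pi(Y|\mathcal G)$, and let $Q$ be optimal for $Y_s=\bar Y+s(Y-\bar Y)$, where $0<s<1$. If $Y$ takes the values $y_i$ on the parts $B_i$ of an atom $G$ of $\mathcal G$, then by (4)

$$\pi(G)\,\langle(Y-\bar Y)\mathbb 1_G,Q\rangle=\sum_{y_i>y_j}(y_i-y_j)\big(Q(B_i)\pi(B_j)-Q(B_j)\pi(B_i)\big)\ge0 .$$

Hence $\mathcal R(Y)\ge\langle Y,Q\rangle\ge\mathcal R(Y_s)$, and $s\to0$ gives $\mathcal R(Y)\ge\mathcal R(\bar Y)$. Uniform approximation extends this to all $Y$ and all $\mathcal G$. As $\pi$ is atomless, Theorem 2(i) applies. □

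## 5 Optimal Dual Variables

In this section $\mathcal R\ne\operatorname{ess\,sup}$ is version independent and has the exchange property. We identify $\Omega$ with $(0,1)^2$ and denote the coordinates by $U$ and $V$.

### 5.1 Test Variables

We have $\mathcal R(\mathbb 1_{U\ge u_0})<1$ for all $u_0$ close to $1$. Otherwise $\mathcal R(\mathbb 1_B)=1$ for every non-null $B$, which forces $\mathcal R=\operatorname{ess\,sup}$.

A *test variable* is $X=\xi(U)$, where for some $u_0$ with $\mathcal R(\mathbb 1_{U\ge u_0})<1$ the function $\xi$ is continuous, strictly increasing on $(0,u_0]$ and zero on $[u_0,1)$, and $\xi-\log$ is bounded. Test variables form a convex set, and their differences are bounded. We write $T=\{X=0\}$.

Since $X$ is unbounded below, we define

$$\langle X,Q\rangle:=\inf_n\langle X\vee(-n),Q\rangle,\qquad \mathcal R(X):=\max_{Q\in\mathcal Q}\langle X,Q\rangle .$$

The pairing is affine and upper semicontinuous in $Q$, and $\langle X,P\rangle$ is finite. The optimal $Q$ thus form a nonempty compact face of $\mathcal Q$, and they satisfy $Q(X<-n)\to0$.

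**Lemma 8.** *Let $Q$ be optimal for a test variable $X$. There is a nondecreasing function $g\ge0$ on $(-\infty,0)$, with $M:=g(0-)<\infty$, such that*

$$Q=g(X)\cdot P\ \text{ on }\{X\le-\delta\}\text{ for each }\delta>0,\qquad Q\ge M\cdot P\ \text{ on }T.$$

*Some optimal extreme point of $\mathcal Q$ satisfies $Q=g(X)\cdot P$ on all of $\{X<0\}$, and then $M>0$.*

*Proof.* Let $X\ge x+\varepsilon$ on $B$ and $X\le x$ on $C$, where $\varepsilon>0$. We claim that

$$Q(B)P(C)\ge Q(C)P(B).\tag{5}$$

By truncation, assume that $X$ is bounded on $C$. First let $P(B)=P(C)$. Cut $B$ and $C$ into cells $B_i,C_i$ with $P(B_i)=P(C_i)$ on which $X$ oscillates by at most $\delta$. Swap $B_i$ and $C_i$ by an automorphism whenever $Q(C_i)>Q(B_i)$. This raises $\langle X,Q\rangle$ by at least $\varepsilon(Q(C)-Q(B))-\delta$. As $\delta$ is arbitrary, $Q(C)\le Q(B)$. Cutting into equal parts gives (5) for rational ratios $P(B)/P(C)$, and shrinking $B$ gives it in general.

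With $B=T$, inequality (5) shows that $Q$ has a density bounded by $1/P(T)$ on each set $\{X\le-\delta\}$. By (5) this density is comonotone with $X$. It is a nondecreasing function of $X$ because $X$ has no atoms below $0$. Taking $B\subset T$ gives $Q\ge M\cdot P$ on $T$.

Now choose an extreme point $Q$ of the face of optimal measures that maximize $Q(T)$. Average $Q$ over $\{X>-\delta\}$ and let $\delta\to0$. The limit in total variation belongs to $\mathcal Q$, is optimal, and equals $g(X)\cdot P$ on $\{X<0\}$. By maximality of $Q(T)$, the measure $Q$ has no additional mass on $\{X<0\}$. Finally $M>0$, because $Q(T)\le\mathcal R(\mathbb 1_T)<1$. □

We call $(X,Q)$ a *test pair* with *profile* $g$ if $Q$ is extreme, optimal for $X$, and equal to $g(X)\cdot P$ on $\{X<0\}$.

Below, $(Y,Q')$ always denotes a test pair with profile $h$ to which the flip $U\leftrightarrow V$ has been applied. Thus $X$ and $Y$ are independent, and $Q'$ is still extreme.

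### 5.2 Level Lines of the Likelihood Ratio

**Lemma 9.** *Suppose $Q$ and $Q'$ have densities $Z$ and $Z'$ on an event $\Omega'$, and let $c>0$. Let $K^\pm\subset\mathbb R^2$ be the essential range of $(X,Y)$ on $\Omega'\cap\{\pm(Z-cZ')>0\}$. Then $\operatorname{conv}K^+$ does not meet the interior of $\operatorname{conv}K^-$.*

*Proof.* Otherwise there are points $(x^\pm,y^\pm)\in\operatorname{conv}K^\pm$ with $x^->x^+$ and $y^-<y^+$. Write them as convex combinations of distinct points $p_i^\pm\in K^\pm$ with weights $w_i^\pm>0$.

For small $\delta$ and then small $\varepsilon$, choose disjoint events $A_i^\pm\subset\Omega'\cap\{\pm(Z-cZ')>0\}$ on which $(X,Y)$ is within $\delta$ of $p_i^\pm$, with

$$\mathbb E\big(|Z-cZ'|\,\mathbb 1_{A_i^\pm}\big)=\varepsilon w_i^\pm .$$

Their union $A$ satisfies $Q(A)=cQ'(A)>0$. Therefore

$$\begin{aligned}
\langle X,Q[A\leftarrow Q']\rangle-\langle X,Q\rangle&=\mathbb E\big(X(cZ'-Z)\mathbb 1_A\big)\ge\varepsilon(x^--x^+-2\delta)>0,\\
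\langle Y,Q'[A\leftarrow Q]\rangle-\langle Y,Q'\rangle&=\tfrac1c\,\mathbb E\big(Y(Z-cZ')\mathbb 1_A\big)\ge\tfrac\varepsilon c\,(y^+-y^--2\delta)>0 .
\end{aligned}$$

By optimality neither measure lies in $\mathcal Q$. This contradicts the exchange property. □

Take $\Omega'=\{X<0,\,Y<0\}$ and consider the open subsets

$$S_c^+=\{(x,y)\colon g(x-)>c\,h(y+)\},\qquad S_c^-=\{(x,y)\colon g(x+)<c\,h(y-)\}$$

of $(-\infty,0)^2$. They lie in $K^+$ and $K^-$, so their convex hulls are open and disjoint. By separation,

$$\Gamma_c:=\overline{S_c^+}\cap\overline{S_c^-}\quad\text{is contained in a straight line.}\tag{6}$$

In other words, the level lines of $g(x)/h(y)$ are straight. This determines the profiles.

**Lemma 10.** *Every nonconstant profile satisfies $g(-\infty)=0$. Moreover, one of the following holds.*

(a) *Every nonconstant profile is a step from $0$ to $M$.*

(b) *There is a single $q\in\mathbb R$ such that every nonconstant profile, extended by $g(0):=M$, satisfies*
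$$\lambda x+a\in\partial\varphi_q(g(x))\qquad(x\le0)\tag{7}$$
*for some $\lambda>0$ and $a\in\mathbb R$ depending on the profile.*

*Proof.* Let $g$ and $h$ be nonconstant profiles. Put $J_g=(g(-\infty),g(0-))$ and $G(z)=\inf\{x\colon g(x)\ge z\}$ for $z\in J_g$. Define $J_h$ and $H$ likewise.

Let $z\in J_h$ and $cz\in J_g$. Points with $x>G(cz)$ and $y<H(z)$ lie in $S_c^+$, and points with $x<G(cz)$ and $y>H(z)$ lie in $S_c^-$. Thus

$$(G(cz),H(z))\in\Gamma_c .\tag{8}$$

*The inverse is a power function.* Take $h=g$ and put $\gamma(u)=G(e^u)$. Suppose $\gamma$ is nonconstant on a relatively compact open subinterval $I$ of its domain. By (6) and (8), the translates $\gamma(\cdot+\tau)$ lie in $\operatorname{span}(1,\gamma)$ on $I$ for all small $\tau$.

We use the classical argument for translation invariant spaces. This span is closed in the space of distributions, so it contains $\gamma'$. Solving the linear differential equation gives $\gamma'(u)=ke^{(q-1)u}$ on $I$, with $k>0$. Exhausting the domain by such intervals shows that

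$$G\ \text{is constant},\qquad\text{or}\qquad G=x_0+k\varphi_q'\ \text{ with }k>0 .$$

In particular, $G$ is continuous.

*Flat pieces.* Suppose $h$ equals $z>0$ on an open interval $I$, and choose $c$ with $cz\in J_g$. As $G$ is continuous, $g<cz$ to the left of $G(cz)$ and $g>cz$ to the right. Hence $\Gamma_c$ contains the vertical segment $\{G(cz)\}\times I$. By (6) and (8), $G$ is constant on the nonempty open interval $J_g\cap cJ_h$, and so it is constant. Thus, if one nonconstant profile has a flat piece at positive height, all inverses are constant.

*Constant inverses.* If some inverse is constant, its profile is a step and has such a flat piece. Then every nonconstant profile is a step, say from $m$ to $M$ at $x_0$. If $m>0$, take $h=g$ and $1<c<M/m$. Then $\Gamma_c$ contains both edges of the quadrant $\{x>x_0>y\}$, contradicting (6). This gives (a).

*Nonconstant inverses.* Otherwise no nonconstant profile has a flat piece at positive height. If $m=g(-\infty)$ were positive, $G(m+)$ would be finite and $g$ would be flat to its left. If $G(M-)<0$, then $g$ would be flat to its right. Hence $m=0$ and $G(M-)=0$. So $g$ inverts $G$ on $(G(0+),0]$ and vanishes to the left of this interval, which is (7).

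Finally, (6) and (8) with $c=1$ show that $1$, $G$ and $H$ are linearly dependent near $0$. Hence $g$ and $h$ have the same $q$. □

### 5.3 The Largest Outcome

It remains to exclude extra mass on $T$. This step rules out, for example, proper mixtures of an Entropic Value-at-Risk of positive finite level with the essential supremum.

**Lemma 11.** *If some profile is nonconstant, then every test pair satisfies $Q=M\cdot P$ on $T$.*

*Proof.* Let $h$ be nonconstant. By Lemma 10, $h(-\infty)=0$, and $h$ is positive and continuous near $0$. Let $A\subset T\cap\{Y<0\}$ be an event with $Q'(A)>0$ on which $Y$ is bounded. We first show that

$$\langle Y,Q_A\rangle\le\langle Y,Q'_A\rangle .\tag{9}$$

Put $L_n=T\cap\{-n-1<Y\le-n\}$ and $A_n=A\cup L_n$. The events $L_n$ are non-null and disjoint, so $Q(L_n)\to0$ and $Q'(L_n)\to0$.

If $Q[A_n\leftarrow Q']$ belonged to $\mathcal Q$, it would be optimal for $X$ and agree with $Q$ off $T$. By Lemma 8 it would dominate $M\cdot P$ on $T$. But its density on $L_n$ is at most $h(-n)/Q'(A)$, which is less than $M$ for large $n$. The exchange property therefore gives $Q'[A_n\leftarrow Q]\in\mathcal Q$. In the limit $Q'[A\leftarrow Q]\in\mathcal Q$, and optimality of $Q'$ yields (9).

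Note that (9) also applies to the image of $Q$ under any automorphism that is the identity off $T$, since this image again forms a test pair with $X$.

*$Q$ is uniform on $T$.* Otherwise there are disjoint $B,C\subset T$ with $P(B)=P(C)>0$ and $\kappa:=Q(B)/Q(C)>1$. Choose $y_2<y_1<0$ so close to $0$ that $h$ is continuous at both points and $0<h(y_1)<\kappa h(y_2)$.

Cut $B$ and $C$ into $n$ equally probable parts. Select the $Q$-heaviest part of $B$ and the $Q$-lightest part of $C$. Move them by an automorphism of $T$ into $\{|Y-y_1|<\delta_n\}$ and $\{|Y-y_2|<\delta_n\}$, respectively, where $\delta_n\to0$. Applying (9) to the union of the two images and letting $n\to\infty$ gives

$$\frac{\kappa y_1+y_2}{\kappa+1}\le\frac{h(y_1)y_1+h(y_2)y_2}{h(y_1)+h(y_2)} ,$$

which is false. Hence $Q=M'\cdot P$ on $T$ for some $M'\ge M$.

*There is no jump.* Suppose $M'>M$. Choose a continuity point $y_1$ of $h$ and $c>0$ with $M<ch(y_1)<M'$. Apply Lemma 9 on $\Omega'=\{Y<0\}$. The set $K^+$ contains $(0,y_1)$. Since $h(-\infty)=0$, it also contains a point $(x_2,y_2)\in S_c^+$, for which $x_2<0$. Close to $(0,y_1)$, the segment joining these points passes through the open set $S_c^-\subset K^-$. This contradicts Lemma 9. □

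## 6 The Characterization Theorem

**Theorem 12** (Characterization Theorem)**.** *Let $\mathcal R$ be a coherent risk functional on a standard atomless probability space.*

(i) *If $\mathcal R$ is version independent, then it is decomposable by level if and only if $\mathcal R=\mathcal R_{q,r}$ for some $q\in[-\infty,\infty]$ and $r\in[0,\infty]$.*

(ii) *If $\mathcal R$ has the Lebesgue property, then it is decomposable by level if and only if $\mathcal R=\mathcal R^\pi_{q,r}$ for some probability measure $\pi\ll P$, some $q\in[1,\infty]$ and some $r\in[0,\infty)$.*

Section 5 identifies the order $q$. The remaining task is to show that the level does not depend on the test variable.

**Lemma 13.** *A version independent risk functional with the exchange property is a Rényi risk functional.*

*Proof.* Assume $\mathcal R\ne\operatorname{ess\,sup}$. We first find $q$ and $r$ such that, for all test variables,

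$$\mathcal R(X)=\sup\{\mathbb E(XZ)\colon Z\text{ a density},\ D_q(Z)\le r\}.\tag{10}$$

*Case 1: all profiles are constant.* Then $\mathcal R(X)=M\,\mathbb EX$ with $M=M(X)\in(0,1]$. If two test variables have the same $u_0$, evaluating each with the measure of the other shows that their constants agree.

Along the open segment between any two test variables, $u_0$ is constant. The ratio $\mathcal R(X)/\mathbb EX$ is continuous on the closed segment. Thus $M$ does not depend on $X$, and (10) holds with $q=-\infty$ and $e^{-r}=M$.

In the other cases Lemma 11 applies. Every test pair then has the bounded density $Z=g(X)$, with $g(0)=M$. A constant profile means $Z=1$.

*Case 2: there is a nonconstant profile, and (a) holds.* Then $Z=\mathbb 1_{U>\alpha}/(1-\alpha)$ with $0\le\alpha<u_0$. If another test pair had a larger $\alpha$, its measure would give $X$ a strictly larger value. Hence $\alpha$ is common to all pairs, and (10) holds with $q=\infty$.

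*Case 3: there is a nonconstant profile, and (b) holds.* Let $X_0,X_1$ be test variables and put $X_s=X_0+s\Delta$, where $\Delta=X_1-X_0$. Choose a test pair with density $Z_s$ for each $s\in[0,1]$, allowing any choice at the endpoints. By (7), with $\lambda_s=0$ for constant profiles,

$$D_q(Z)\ge D_q(Z_s)+\lambda_s\,\mathbb E\big(X_s(Z-Z_s)\big)\qquad\text{for every density }Z.\tag{11}$$

Taking $Z=1$ shows that $D_q(Z_s)<\infty$.

The multipliers $\lambda_s$ are bounded. Indeed,

$$\mathbb E(X_sZ_s)\le\max\{\mathcal R(X_0),\mathcal R(X_1)\}=:-2\eta<0 .$$

Let $B=\{X_0=X_1=0\}$ and $Z^*=\varepsilon+(1-\varepsilon)\mathbb 1_B/P(B)$. For small $\varepsilon>0$ we have $\mathbb E(X_sZ^*)\ge-\eta$ for all $s$. So (11) gives $\lambda_s\le\Lambda:=D_q(Z^*)/\eta<\infty$.

Put $e_s=\mathbb E(\Delta Z_s)$. Optimality of $Z_s$ and $Z_{s'}$ gives

$$0\ge\mathbb E\big(X_s(Z_{s'}-Z_s)\big)\ge-(s'-s)(e_{s'}-e_s).$$

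In particular $e_s$ is nondecreasing. Using (11) in both directions,

$$|D_q(Z_{s'})-D_q(Z_s)|\le\Lambda\,(s'-s)(e_{s'}-e_s).$$

Summing over the grid $j/n$ yields $|D_q(Z_1)-D_q(Z_0)|\le\Lambda(e_1-e_0)/n$ for every $n$. Thus all test pairs have the same divergence $r$.

Some profile is nonconstant, so $r>0$. Consequently all profiles are nonconstant and all multipliers are positive. Now (11) gives (10).

*From test variables to $L^\infty$.* Let $f$ be continuous and nondecreasing on $[0,1]$, and zero on $[u_0,1]$, with $u_0$ close to $1$. Put $\ell(u)=\min\{\log(u/u_0),0\}$. Then $X_n=nf(U)+\ell(U)$ is a test variable.

For every nondecreasing probability density $\sigma$, Chebyshev's integral inequality gives $-1\le\int\ell\sigma\le0$. Both $\mathcal R(f(U))$ and $\mathcal R_{q,r}(f(U))$ are suprema over densities of the form $\sigma(U)$, taken from $\mathcal Q$ and from the ball in (10), respectively. Both numbers therefore lie in the interval

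$$\big[\mathcal R(X_n)/n,\ (\mathcal R(X_n)+1)/n\big].$$

Hence they are equal. By translation equivariance the two functionals agree on $f(U)$ for all continuous nondecreasing $f$ on $[0,1]$ that are constant near $1$.

Every bounded quantile function is an almost everywhere limit from below of uniformly bounded functions of this kind. By Theorem 2(ii), both functionals converge along such a sequence. Thus $\mathcal R=\mathcal R_{q,r}$. □

### Proof of the characterization theorem (Theorem 12)

Sufficiency is Proposition 5. Necessity in (i) follows from Lemmas 6 and 13.

In (ii), Lemma 6 and Theorem 7 provide $\pi$. The space $(\Omega,\mathcal F,\pi)$ is standard and atomless. Regarded on $L^\infty(\pi)$, the functional $\mathcal R$ has the same dual set, so it retains the exchange property. Lemma 13 gives $\mathcal R=\mathcal R^\pi_{q,r}$. If $r=0$, we may take $q=1$.

Suppose that $r=\infty$, or that $r>0$ and $q<1$. For a fixed small $\varepsilon>0$, the ball then contains $1-\varepsilon+\varepsilon\mathbb 1_B/\pi(B)$ for every $B$ with $\pi(B)>0$. For finite $q<1$ this follows from $\varphi_q'\le1/(1-q)$, which bounds the divergence by $\varphi_q(1-\varepsilon)+\varepsilon/(1-q)$. Hence $\mathcal R(\mathbb 1_B)\ge\varepsilon$ for all such $B$, contrary to the Lebesgue property. □

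All functionals listed in (ii) do have the Lebesgue property, since their balls are uniformly integrable.

**Corollary 14.** *A version independent risk functional whose feasible densities are uniformly bounded is decomposable by level if and only if it is $\mathsf{AV@R}_\alpha$ for some $\alpha<1$.*

*Proof.* A ball of positive radius and order $q<\infty$ contains unbounded densities, and so does the ball of infinite radius. □

In particular, a proper mixture of Average Values-at-Risk at two distinct levels below $1$ admits no decomposition by level. This answers the question raised by the example in [14].

## 7 Conditional Functionals Determined by the Density

In (1) the new level is a function of the density $Z$, whereas in Proposition 5 it is in general a second variable. Definition 16 and Theorem 21 of [14] propose to use $Z$ alone for every version independent functional. They set

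$$\mathcal R_Z(Y|\mathcal F_t):=\operatorname{ess\,sup}\{\mathbb E(YZ'|\mathcal F_t)\colon\mathbb E(Z'|\mathcal F_t)=1,\ ZZ'\text{ feasible}\}$$

and assert that

$$\mathcal R(Y)=\sup\big\{\mathbb E[Z\cdot\mathcal R_Z(Y|\mathcal F_t)]\colon Z\text{ feasible and }\mathcal F_t\text{-measurable}\big\}.\tag{12}$$

The variables $Z'$ in this essential supremum cannot in general be pasted, and the right-hand side can be too large. The Appendix gives a numerical instance. Equation (1) is not affected. The exact range of validity is as follows.

**Theorem 15.** *Let $\mathcal R$ be version independent and $0<P(A)<1$. Then (12) holds for $\mathcal F_t=\sigma(A)$ and all $Y$ if and only if*

$$\mathcal R=\lambda\,\mathbb E+(1-\lambda)\,\mathsf{AV@R}_\alpha\qquad\text{for some }\lambda,\alpha\in[0,1].$$

*In that case (12) holds for every $\mathcal F_t$.*

*Proof.* These mixtures are exactly the functionals whose feasible densities are given by bounds $a\le Z\le b$, where $b=\infty$ is allowed. Such bounds are stable under pasting, so (12) follows as in Proposition 5.

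Conversely, assume (12) for $\sigma(A)$. Let $Z_1,Z_2$ be feasible with $\mathbb E(Z_i|\mathcal F_t)=1$. For all $Y$,

$$\mathbb E\big(Y(Z_1\mathbb 1_A+Z_2\mathbb 1_{A^c})\big)\le\mathbb E\,\mathcal R_1(Y|\mathcal F_t)\le\mathcal R(Y).$$

So the pasted density $Z_1\mathbb 1_A+Z_2\mathbb 1_{A^c}$ is feasible.

Let $a=\inf\operatorname{ess\,inf}Z$ and $b=\sup\operatorname{ess\,sup}Z$, taken over feasible $Z$. Unless $\mathcal R=\mathbb E$, we have $a<1<b$. Fix $a<a'<1<b'<b$.

For $u<1<v$ let $W(u,v,s)$ denote a density that equals $1$ with probability $1-s$ and otherwise takes the values $u$ and $v$. If a feasible $Z$ has $P(Z\le u)>0$ and $P(Z\ge v)>0$, it dominates $W(u,v,s)$ in convex order for small $s$. To see this, average $Z$ over subsets of these two events on whose union $Z$ has mean $1$, and over the rest.

Thus $W(a',v,s)$ and $W(u,b',s)$ are feasible for suitable $u,v$ and small $s$. Place their nontrivial parts in $A$ and $A^c$, respectively, and paste them. The result takes both values $a'$ and $b'$, so $W(a',b',s)$ is feasible for some $s>0$.

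Pasting two copies of this density, shrunk if necessary, replaces $s$ by

$$\min\{s,P(A)\}+\min\{s,P(A^c)\}.$$

Finitely many repetitions reach $s=1$. The density $W(a',b',1)$ dominates every density with values in $[a',b']$ in convex order. As the feasible set is closed in $L^1$, it consists of all densities with $a\le Z\le b$. □

## 8 Summary and Outlook

Among version independent coherent functionals, the Rényi family is exactly what becomes time consistent when information may change the degree of risk aversion. Under the Lebesgue property, the same requirement implies version independence under some measure and leaves the orders from $1$ to $\infty$.

The proofs use all events of an atomless space, and they do not classify decompositions along one fixed finite tree. Functionals that satisfy neither hypothesis of Theorem 12 are also left open, and the Appendix shows that further solutions occur there. Finally, the results concern the evaluation of a given loss. The supremum in a decomposition cannot in general be interchanged with optimization over policies [7].

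## Appendix

### A Counterexample to Formula (12)

Consider

$$\mathcal R=\tfrac34\,\mathsf{AV@R}_{1/4}+\tfrac14\,\mathsf{AV@R}_{3/4}.$$

Its spectral density takes the values $0,1,1,2$ on the four quarters of $(0,1)$. Let $A$ and $B$ be independent events of probability $1/2$, and put $\mathcal F_t=\sigma(A)$ and $Y=\mathbb 1_B$. Then $\mathcal R(Y)=3/4$.

The density $Z'=2\cdot\mathbb 1_{A\cap B}+\mathbb 1_{A^c}$ is feasible, satisfies $\mathbb E(Z'|\mathcal F_t)=1$, and gives $\mathbb E(YZ'|A)=1$. Interchanging $A$ and $A^c$ gives the same value on $A^c$. Hence $\mathcal R_1(Y|\mathcal F_t)=1$, and the right-hand side of (12) is at least $1>3/4$.

### A Decomposable Functional without a Reference Measure

Let $U$ be uniform and

$$\mathcal R(Y)=\sup\{\mathbb E(YZ)\colon Z\text{ a density},\ Z\le1/U\}.$$

Given the weight $\zeta$ of an event $A$, the admissible conditional measures are those whose $P$-density on $A$ is at most $1/(\zeta U)$. These sets are nested in $\zeta$, and the same holds on $A^c$. So $\mathcal R$ is decomposable by level.

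We have $\mathcal R(\mathbb 1_{U<\delta})=1$ for every $\delta>0$. If $\mathcal R$ were version independent under some $\pi\ll P$, it would therefore take only the values $0$ and $1$ on indicators. But $\mathcal R(\mathbb 1_{U>1/2})=\log2$. Thus the Lebesgue property cannot simply be dropped from Theorems 7 and 12(ii).
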